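# INTEGRATED SQUARED ERROR AND PITMAN CLOSENESS OF RECURSIVE KERNEL ESTIMATORS OF DISTRIBUTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In mean integrated squared error, a recursive kernel estimator can save an unbounded number of observations over the empirical distribution function. We ask whether it can be tuned to have the smaller integrated squared error for most samples. For a symmetric probability kernel with finite variance, and any density not uniform on a set, it cannot. For all nonrandom bandwidths tending to zero and nonrandom step sizes with $\liminf n\gamma_n>1/2$, the probability of being better is asymptotically at most $1/2$. If the steps are $1/n$, the density is bounded and the mean error is eventually no larger, the proportion of time in the lead obeys the arcsine law. With arbitrary nonrandom continuous probability kernels shrinking to points, the lower limit of the probability exceeds $1/2$ for at most one member of each family $F+tF(1-F)$. In contrast, for smooth densities, nonrecursive estimators and recursive estimators with signed kernels can be better for all large $n$ almost surely.

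## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a continuous distribution function (c.d.f.) $F$, and let $F_n$ be the empirical distribution function of the first $n$. We write $f$ for the density when there is one. The integrated squared error of an estimate $\tilde F_n$ is

$$ISE(\tilde F_n)=\int(\tilde F_n-F)^2\,dF,$$

and its expectation is denoted by $MISE(\tilde F_n)$. In particular $MISE(F_n)=1/(6n)$.

Reiss [10] and Falk [3] proved that $F_n$ is deficient with respect to suitable kernel estimators. Isogai and Hirose [6] introduced a recursive version, in which $X_j$ is smoothed once and for all with a bandwidth $h_j$. For smooth $f$, a probability kernel with mean zero and finite variance, and $h_j=cj^{-\alpha}$ with $1/3<\alpha\le1/2$, Hirose [5] showed that $F_n$ needs of the order of $n^{1-\alpha}$ further observations to match its MISE. Slaoui [12] allowed general step sizes, and Jmaei, Slaoui and Dellagi [7] used Bernstein polynomials as kernels. These comparisons all concern mean errors.

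The ISE itself was studied for nonrecursive estimators by Shirahata and Chu [11], who pointed out that superiority in MISE need not carry over to it, and by Tenreiro [13]. For those estimators the difficulty is a matter of tuning: a smaller bandwidth gives an estimator that is almost surely better than $F_n$ from some point on (Theorem 3.4 (i)). This suggests the following question, which we have not found in the literature. *Can a recursive estimator be tuned to be closer to $F$ than $F_n$ with high probability, that is, in the sense of Pitman [9]?*

We show that, for a symmetric probability kernel with finite variance and any density not uniform on a set, no nonrandom bandwidths achieve this. Changing the step sizes does not help, under a mild condition. No smoothness or moment condition on $f$ is needed, and no regularity of the bandwidth sequence. Even if every observation is given its own arbitrary nonnegative kernel, success is possible for at most one member of a one-parameter family.

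The reason can be seen in the setting of [5]. After multiplication by $n^2$, the gain in ISE has mean at most of order $\sum_{j\le n}h_j$ and fluctuates on the scale $\sqrt n\,(1+\sum_{j\le n}h_j^2)$. The term $1$ is present because the smoothing of the first observations is never undone. By the Cauchy–Schwarz inequality, the first quantity is negligible beside the second for *every* sequence $\{h_j\}$. That positivity forces a bias as large as a second moment is familiar from the saturation of positive linear operators (Korovkin [8]). Here we need it in a weak norm and without derivatives, and we obtain it from two exact identities, (4.4) and (4.5).

Section 2 defines the estimators. Section 3 states the results, including the arcsine law and three estimators that do beat $F_n$ almost surely. All proofs are in Section 4.

## 2. Recursive kernel estimators

Let $L_j(x\mid y)$ be nonrandom Borel functions and let $\pi_j$ be positive numbers. We consider

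$$\tilde F_n(x)=\frac{\sum_{j=1}^n\pi_jL_j(x\mid X_j)}{\sum_{j=1}^n\pi_j}.\tag{2.1}$$

With $\gamma_n=\pi_n/(\pi_1+\cdots+\pi_n)$, this is the recursion

$$\tilde F_n(x)=(1-\gamma_n)\tilde F_{n-1}(x)+\gamma_nL_n(x\mid X_n).$$

Every sequence of step sizes with $\gamma_1=1$ and $0<\gamma_n<1$ for $n\ge2$ arises in this way.

Let $k$ be integrable with integral one, let $K(x)=\int_{-\infty}^xk$, and let $h_j>0$ tend to zero. The usual choice is

$$L_j(x\mid y)=K\big((x-y)/h_j\big).\tag{2.2}$$

If also $\pi_j\equiv1$, we obtain the estimator $\hat F_n$ of [5, 6]. As in [5], $\mathcal K_m$ is the class of kernels with $\int t^ik(t)dt=0$ for $1\le i\le m$ and $\int|t^{m+1}k(t)|dt<\infty$. We put

$$\mu_{m+1}=\frac1{(m+1)!}\int t^{m+1}k(t)dt,\qquad\theta=6\int K(1-K)\int f^2.$$

## 3. Integrated squared error and Pitman closeness

For the estimator under discussion, put

$$\Delta_n=n^2\{ISE(F_n)-ISE(\tilde F_n)\}.$$

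The deficiency of $F_n$ in the sense of [5] is positive exactly when $E\Delta_n>0$. We use the following assumptions.

ASSUMPTION R:

(R1) $\sum_j\pi_j^2=\infty$.

(R2) Each $L_j(\cdot\mid y)$ is a continuous c.d.f. For $F$-almost every $y$, it converges weakly to the unit mass at $y$ as $j\to\infty$.

ASSUMPTION S:

(S1) The $L_j$ are given by (2.2), where $k$ is a symmetric probability density with finite variance.

(S2) $F$ has a density $f$, and $f(X_1)$ is not almost surely constant.

Condition (R1) holds whenever $\liminf n\gamma_n>1/2$, because then $\pi_n\ge cn^{-1/2}$ for some $c>0$. Condition (S1) implies (R2). Among densities, (S2) excludes only those uniform on a Borel set.

**THEOREM 3.1.** *Assume (R1), (S1) and (S2). Then, for every sequence $h_j\to0$:*

*(i) $\limsup_nP(\Delta_n\ge0)\le1/2$;*

*(ii) with probability one, $\Delta_n<0$ for infinitely many $n$;*

*(iii) if $E\Delta_n\ge0$ for all large $n$, then $P(\Delta_n>0)\to1/2$.*

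The next theorem describes the contest along a single sequence of observations.

**THEOREM 3.2.** *Assume (S1), (S2) and $\pi_j\equiv1$. Let $f$ be bounded and $E\Delta_n\ge0$ for all large $n$. Then, for $0\le x\le1$,*

$$P\Big(\frac1n\#\{i\le n:\Delta_i>0\}\le x\Big)\to\frac2\pi\arcsin\sqrt x.$$

*If moreover $\sum_jh_j^2=\infty$, then*

$$\Delta_n=\mu_2\Big(\sum_{j=1}^nh_j^2\Big)\Big\{\sum_{i=1}^n\Big(f^2(X_i)-\int f^3\Big)+o_P(\sqrt n)\Big\}.\tag{3.1}$$

*Remark 3.1.* For symmetric probability kernels, Theorem 3.2 covers Example 3.2 of [5], where the deficiency tends to infinity. Nevertheless, with limiting probability about $0.2$, the estimator $F_n$ is the better one at more than 90 per cent of the first $n$ sample sizes.

We now allow the general kernels of (R2). They may be asymmetric and may depend on position, as boundary kernels and Bernstein kernels do. Such kernels can be fitted to one distribution, so we compare two.

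**THEOREM 3.3.** *Let $F$ be any continuous c.d.f., and assume (R1) and (R2). Let $G=\Gamma\circ F$, where $\Gamma\in C^2[0,1]$, $\Gamma(0)=0$, $\Gamma(1)=1$, and $\Gamma',\Gamma''>0$ on $[0,1]$. Let $P_F$ and $P_G$ refer to sampling from $F$ and $G$, with the ISE taken about the true c.d.f. Then*

$$\limsup_{n\to\infty}\,\min\{P_F(\Delta_n\ge0),\,P_G(\Delta_n\ge0)\}\le\frac12.$$

*Under at least one of $P_F$ and $P_G$, almost surely $\Delta_n<0$ infinitely often.*

**COROLLARY 3.1.** *Assume (R1) and (R2). For every member of the family $F+tF(1-F)$, $|t|<1$, with at most one exception, $\liminf_nP(\Delta_n\ge0)\le1/2$ and almost surely $\Delta_n<0$ infinitely often.*

The exception can occur, and (S2) cannot be omitted from Theorem 3.1.

*Example 3.1.* Let $F$ be uniform on $[0,1]$, let $k$ be a symmetric density supported in $[-1,1]$, and let $\pi_j\equiv1$ and $h_j=cj^{-1/2}$. Then $\liminf_nP(\Delta_n>0)\to1$ as $c\downarrow0$.

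Finally, we show that the obstruction disappears if the smoothing of old observations may be revised, or if the kernel may be negative. Besides $\hat F_n$, consider

$$F_n^{(1)}(x)=\frac1n\sum_{j=1}^nK\Big(\frac{x-X_j}{h_n}\Big),$$

$$F_n^{(2)}(x)=F_n(x)+\frac1{n^2}\sum_{j=1}^nj\Big\{K\Big(\frac{x-X_j}{h_j}\Big)-\mathbf 1(X_j\le x)\Big\}.$$

The first is the nonrecursive estimator. For $k\ge0$ the second is a c.d.f., though not a continuous one. It can be updated recursively by storing two functions instead of one.

**THEOREM 3.4.** *Let $f'$ be bounded and $h_j=cj^{-\alpha}$ with $c,\alpha>0$. Consider the property*

$$E\Delta_n\text{ is positive and of exact order }n^{1-\alpha},\quad\text{and}\quad\Delta_n/E\Delta_n\to1\ \text{ almost surely}.\tag{3.2}$$

*(i) If $k\in\mathcal K_1$ is a probability density and $1/2<\alpha<1$, then $F_n^{(1)}$ and $F_n^{(2)}$ satisfy (3.2).*

*(ii) Let $m\ge2$, $k\in\mathcal K_m$ and $\theta>0$. Let $f^{(m)}$ be bounded and almost everywhere continuous, with $\mu_{m+1}^2\int(f^{(m)})^2f>0$. If*

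$$\frac1{2m}<\alpha<\frac12,$$

*then $\hat F_n$ satisfies (3.2). For every other $\alpha$, $\liminf_nP(\Delta_n<0)>0$.*

*Remark 3.2.* The part of (i) concerning $F_n^{(1)}$ is included for contrast; compare the expansions in [11, 13]. The interval in (ii) becomes empty at $m=1$, and it never contains the MISE-optimal exponent $1/(2m+1)$. The condition $\theta>0$ holds if the Fourier transform of $k$ has values in $[0,1]$; see [1]. Kernels, bandwidths or step sizes computed from earlier observations are not covered by our results.

## 4. The proofs

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathcal H=L^2(F)$. Let $X,X',X''$ be independent with c.d.f. $F$, and let $C$ denote constants not depending on $n$. Put

$$\eta(y)=\mathbf 1(y\le\cdot)-F,\qquad\eta_j=\eta(X_j),\qquad W_n=\sum_{j=1}^n\eta_j,\qquad\|z\|_*^2=E\langle\eta(X),z\rangle^2.$$

**LEMMA 4.1.** *(i) $\|\cdot\|_*$ is a norm on $\mathcal H$, $\|z\|_*\le\|z\|$, and $\sup_y\langle\eta(y),z\rangle^2\le2\|z\|_*\|z\|$.*

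*(ii) If $\chi$ is absolutely continuous on $[0,1]$ and vanishes at both ends, then $|\langle z,\chi\circ F\rangle|\le\|z\|_*(\int_0^1\chi'^2)^{1/2}$.*

*(iii) Let $L(x\mid y)$ be bounded, Borel and continuous in $x$, and put $\zeta=L(\cdot\mid X)-\mathbf 1(X\le\cdot)$. Then $\sup_{v\in\mathcal H}P(\|\zeta+v\|_*\le\delta)\to0$ as $\delta\to0$.*

PROOF. Write $z=\tilde z\circ F$. Then $\langle\eta(y),z\rangle=\omega(F(y))$, where $\omega'=-\tilde z$, $\int_0^1\omega=0$ and $\int_0^1\omega^2=\|z\|_*^2$. Since $\omega$ has a zero, $\omega^2\le2\int|\omega\omega'|$. These facts and $\|\eta(y)\|\le1$ give (i). Part (ii) follows from $\int\tilde z\chi=\int\omega\chi'$.

For (iii), let $\zeta'$ be built from $X'$. The square of the supremum is at most $P(\|\zeta-\zeta'\|_*\le2\delta)$, which tends to $P(\zeta=\zeta')$. Almost surely $X\ne X'$, and every one-sided neighbourhood of $X$ has positive $F$-measure. Since $\zeta-\zeta'$ has a jump at $X$, it is then nonzero in $\mathcal H$. This completes the proof.

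For the estimator (2.1), put $t_n=n/\sum_{j\le n}\pi_j$, $w_j=\pi_jt_n$ and $\epsilon_j=w_j-1$. These weights depend on $n$, and $\sum_{j\le n}\epsilon_j=0$. Put

$$\psi_j=L_j(\cdot\mid X_j)-\mathbf 1(X_j\le\cdot),\qquad b_j=E\psi_j,\qquad\bar\psi_j=\psi_j-b_j.$$

Then $Z_n=n(\tilde F_n-F_n)=B_n+M_n+D_n$, where

$$B_n=\sum_{j\le n}w_jb_j,\qquad M_n=\sum_{j\le n}w_j\bar\psi_j,\qquad D_n=\sum_{j\le n}\epsilon_j\eta_j,$$

and

$$\Delta_n=-2\langle W_n,Z_n\rangle-\|Z_n\|^2.\tag{4.1}$$

Under (R2), let $Y_j$ have conditional c.d.f. $L_j(\cdot\mid X_j)$. Let $I_j$ be the closed interval with endpoints $U_j=F(X_j)$ and $F(Y_j)$. With $\varphi(u)=\{u(1-u)\}^{2/3}$, define

$$a_j=E|I_j|,\qquad s_j=E\big[|I_j|^2\max_{I_j}\varphi\big],$$

$$S_n=\sum_{j\le n}w_js_j,\qquad N_n=1+\|B_n\|_*+\Big(\sum_{j\le n}\epsilon_j^2\Big)^{1/2}.$$

By (R2), $s_j\to0$. The exponent $2/3$ is chosen so that both $1/\varphi$ and $\varphi'^2$ are integrable.

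**LEMMA 4.2.** *Assume (R2). Then $a_j^2\le Cs_j$ and $E\|\bar\psi_j\|_*^2\le s_j$. For $l\le n$ and $A\subset\{1,\ldots,n\}$,*

$$E\Big|\Big\langle W_l,\sum_{j\in A}w_j\bar\psi_j\Big\rangle\Big|\le2\sum_{j\in A}w_ja_j+\Big(2l\sum_{j\in A}w_j^2s_j\Big)^{1/2},\tag{4.2}$$

*and $\sum_Aw_ja_j\le C(n\sum_Aw_js_j)^{1/2}$.*

PROOF. The Cauchy–Schwarz inequality gives $a_j^2\le s_j\int_0^11/\varphi$. The last assertion follows because $\sum w_j=n$.

The value $|\psi_j(x)|$ is the conditional probability that $x$ lies between $X_j$ and $Y_j$. Hence $E\int|\psi_j|dF=a_j$, and by Minkowski's inequality

$$\|\psi_j\|_*\le\int|\psi_j|\sqrt{F(1-F)}\,dF=E\Big[\int_{I_j}\sqrt{u(1-u)}\,du\,\Big|\,X_j\Big].$$

As $u(1-u)\le\varphi(u)$, we get $E\|\bar\psi_j\|_*^2\le E\|\psi_j\|_*^2\le s_j$.

In (4.2), the diagonal terms satisfy $E|\langle\eta_j,\bar\psi_j\rangle|\le2a_j$. The terms $\langle\eta_i,\bar\psi_j\rangle$ with $i\ne j$ are centred, have variance at most $s_j$, and are uncorrelated for different unordered pairs. This completes the proof.

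The following proposition is the common basis of Theorems 3.1–3.3.

**PROPOSITION 4.1.** *Assume (R1) and (R2). Suppose that*

$$S_n\le CN_n\tag{4.3}$$

*for all $n$ in an infinite set $\mathcal N$. Then $\limsup_{n\in\mathcal N}P(\Delta_n\ge0)\le1/2$, and almost surely $\Delta_n<0$ infinitely often. If also $E\Delta_n\ge0$ on $\mathcal N$, then along $\mathcal N$ we have $\|Z_n\|^2=o_P(\sqrt nN_n)$ and $P(\Delta_n>0)\to1/2$.*

PROOF. Let $\Omega_0$ be an event of positive probability determined by finitely many observations. We shall prove

$$\limsup_{n\in\mathcal N}P(\Delta_n\ge0\mid\Omega_0)\le1/2.$$

This gives the first assertion. It also gives the second: approximating $\Omega_1=\{\Delta_n\ge0\text{ for all }n\ge n_0\}$ by such events yields $P(\Omega_1)\le P(\Omega_1)/2$.

We may pass to subsequences of $\mathcal N$ freely. We have

$$E\|Z_n-B_n\|^2\le\sum(w_j+1)^2\le4nN_n^2.$$

Also, $\Delta_n\ge0$ implies $\|Z_n\|\le2\|W_n\|=O_P(\sqrt n)$. Thus $P(\Delta_n\ge0)\to0$ if $\|B_n\|/(\sqrt nN_n)\to\infty$, and we may assume $\|B_n\|=O(\sqrt nN_n)$. When $E\Delta_n\ge0$ this bound is automatic, because (4.1) and $\sum\epsilon_j=0$ give

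$$\|B_n\|^2\le E\|Z_n\|^2\le2\sum w_ja_j\le2n.$$

Put $\Xi_n=\langle W_n,Z_n\rangle/(\sqrt nN_n)$. By (4.1) and the last display, all the assertions follow if we show two things along a further subsequence:

(a) $\sum w_ja_j=o(\sqrt nN_n)$;

(b) given $\Omega_0$, $\Xi_n$ converges in law to a symmetric limit with no atom at zero.

*Case 1: $N_n\to\infty$.* By (4.3), $S_n=o(N_n^2)$, and (a) follows from Lemma 4.2.

For fixed $J$ we have $t_n(\sum_{j\le J}\pi_j^2)^{1/2}\le\sqrt J+N_n$. Hence (R1) gives $t_n=o(N_n)$. Thus $c_j=\epsilon_j/N_n$ tends to zero for each fixed $j$, while $\sum c_j^2\le1$. Since $w_j^2\le2w_j+\epsilon_j^2$ and $s_j\to0$, we obtain $\sum w_j^2s_j=o(N_n^2)$. By (4.2),

$$\Xi_n=\xi_n+\Big\langle\frac{W_n}{\sqrt n},\sum c_j\eta_j\Big\rangle+o_P(1),\qquad\xi_n=\frac{\langle W_n,B_n\rangle}{\sqrt nN_n}.$$

The triple $(\xi_n,W_n/\sqrt n,\sum c_j\eta_j)$ is tight in $\mathbb R\times\mathcal H^2$. Indeed $E\xi_n^2\le1$, and the covariance operators of the other two components are dominated by that of $\eta(X)$.

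Let $A=\{j:|c_j|>n^{-1/4}\}$, so that $|A|\le\sqrt n$. The indices in $A$ contribute $o_P(1)$ to the first two components. For $j\notin A$, the summands of all three components are uniformly small; for $\xi_n$ they are $O(n^{-1/4})$ by Lemma 4.1 (i). In the sum over $j\notin A$, the covariance of the third component with the other two is of order

$$n^{-1/2}\Big|\sum_{j\notin A}c_j\Big|=n^{-1/2}\Big|\sum_{j\in A}c_j\Big|\le n^{-1/4}.$$

By Lindeberg's theorem, the triple therefore converges along a subsequence to some $(\xi,\mathbb W,\mathbb D)$, where $(\xi,\mathbb W)$ is centred Gaussian and independent of $\mathbb D$. Conditioning on $\Omega_0$ does not change the limit, since each fixed summand tends to zero.

Given $\mathbb D$, the limit $\xi+\langle\mathbb W,\mathbb D\rangle$ is centred normal. Since $\langle\mathbb W,z\rangle$ has variance $\|z\|_*^2$, the conditional variance vanishes for at most one value of $\mathbb D$. We may assume that $\sum c_j^2$ and $\max|c_j|$ converge.

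If $\sum c_j^2\to0$, then $\mathbb D=0$ and $\xi$ has variance one. Otherwise $\mathbb D$ has no atom: it is a nonzero Gaussian element if $\max|c_j|\to0$, and in the remaining case it has a nonzero multiple of $\eta(X)$ as an independent summand. This proves (b).

*Case 2: $N_n$ is bounded.* Then $\sum_{j\le n}(\pi_jt_n-1)^2$ is bounded, so we may assume $t_n\to t\in(0,\infty)$. By Fatou's lemma, $\sum_j(\pi_jt-1)^2<\infty$. Hence

$$n(t/t_n-1)=\sum_{j\le n}(\pi_jt-1)=o(\sqrt n).$$

With $J=\lfloor\sqrt n\rfloor$, it follows that $\sum_{J<j\le n}\epsilon_j^2\to0$. The $w_j$ are bounded away from zero and infinity, so (4.3) gives $\sum_js_j<\infty$. Splitting $\sum w_ja_j$ at $J$ now proves (a).

Put $z=B_n+\sum_{j\le J}(w_j\bar\psi_j+\epsilon_j\eta_j)$. By (4.2) and the bounds just obtained,

$$\langle W_n,Z_n-z\rangle=o_P(\sqrt n),\qquad\langle W_J,z\rangle=O_P(\sqrt J).$$

Thus $\langle W_n,Z_n\rangle=\langle W_n-W_J,z\rangle+o_P(\sqrt n)$. Also $\|z\|_*=O_P(1)$ and $\|z\|=O_P(\sqrt n)$.

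The element $z$ is the sum of $w_1L_1(\cdot\mid X_1)-\mathbf 1(X_1\le\cdot)$ and an element independent of $X_1$, and $w_1\to\pi_1t$. Hence Lemma 4.1 (iii) gives $1/\|z\|_*=O_P(1)$.

Given $X_1,\ldots,X_J$, the variable $\langle W_n-W_J,z\rangle$ is a sum of $n-J$ independent and identically distributed centred terms with standard deviation $\|z\|_*$. By Lemma 4.1 (i), the terms are bounded by $O_P(n^{1/4})$. The Berry–Esseen theorem shows that, given $\Omega_0$, every limit law of $\Xi_n$ is a mixture of nondegenerate centred normal laws. This proves (b) and completes the proof.

**PROOF OF THEOREM 3.1.** We verify (4.3) for all $n$. Let $T$ have density $k$, independently of $X,X',X''$, and define

$$q_j(y)=P(X'\le y<X''<X'+h_jT).$$

The function $\kappa=K-\mathbf 1_{[0,\infty)}$ is odd away from zero, and $\kappa(t)=-P(T>t)$ for $t\ge0$. We have

$$\int_y^\infty b_j\,dF=E\big[\kappa\big((X''-X')/h_j\big)\mathbf 1(X''>y)\big].$$

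The part of this expectation on $\{X'>y\}$ vanishes by antisymmetry, and the rest is $-q_j(y)$. Therefore

$$\langle\eta(y),b_j\rangle=Eq_j(X)-q_j(y).\tag{4.4}$$

Let $R$ be the range of $X,X',X''$. Then $Eq_j(X)=P(R<h_jT)/6$, while $E\{F(X+t)-F(X)\}^2=P(R<|t|)/3$. Consequently

$$s_j\le E|I_j|^2=4Eq_j(X).$$

Next, $q_j(y)=E\,Q(y,h_jT)$, where $Q(y,t)=0$ for $t\le0$ and

$$Q(y,t)=\iint_{u,v>0,\;u+v<t}f(y-u)f(y+v)\,du\,dv\qquad(t>0).$$

At a Lebesgue point $y$ of $f$, the ratio $Q(y,t)/t^2$ is bounded in $t$ and tends to $f^2(y)/2$ as $t\downarrow0$. By dominated convergence,

$$q_j(y)/h_j^2\to\mu_2f^2(y)/2\quad\text{for almost every }y.$$

Put $Q_n=\sum_{j\le n}\pi_jq_j$. Then $S_n\le4t_nEQ_n(X)$, and (4.4) gives $\|B_n\|_*^2=t_n^2\operatorname{Var}Q_n(X)$. If $EQ_n(X)$ is bounded, then $S_n\le Cw_1\le CN_n$.

Suppose that $EQ_n(X)\to\infty$ and that (4.3) fails for every $C$. Then $Q_n(X)/EQ_n(X)\to1$ in probability along a subsequence. If $\sum\pi_jh_j^2<\infty$, this is impossible, because $Q_n(X)$ has an almost surely finite limit. If $\sum\pi_jh_j^2=\infty$, Toeplitz's lemma gives

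$$Q_n(X)/Q_n(X')\to f^2(X)/f^2(X')\quad\text{almost surely}.$$

The limit must equal one, contrary to (S2). Thus (4.3) holds, and Proposition 4.1 completes the proof.

**PROOF OF THEOREM 3.2.** Now $D_n=0$. Since $f$ is bounded, $q_j\le Ch_j^2$ and $s_j\le Ch_j^2$. Put $H_n=\sum_{j\le n}h_j^2$. Then $N_n=O(H_n)$, and Proposition 4.1 gives $\|Z_n\|^2=o_P(\sqrt nH_n)$.

Suppose $H_n\to\infty$. By (4.2), $\langle W_n,M_n\rangle=O_P(\sqrt{nH_n})$. By Toeplitz's lemma and bounded convergence, $Q_n/H_n\to\mu_2f^2/2$ in $\mathcal H$. Together with (4.1) and (4.4), this proves (3.1).

By the central limit theorem, the probability that $\Delta_n$ and the random walk in (3.1) differ in sign tends to zero. So the two proportions of positive terms differ by $o(1)$ in mean. The theorem of Erdős and Kac [2] gives the arcsine law for any random walk with centred steps of finite positive variance, and the assertion follows.

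Suppose $H_n$ is bounded, and put $z_J=\sum_{j\le J}\psi_j$. By (4.2) and (4.4),

$$E|\langle W_n,Z_n-z_J\rangle|\le\varepsilon_J\sqrt n,\qquad\text{where }\varepsilon_J\to0.$$

By Lemma 4.1 (iii), $P(\|z_J\|_*\le\delta)\to0$ as $\delta\to0$, uniformly in $J$. Given $X_1,\ldots,X_J$, the sequence $-\langle W_n,z_J\rangle$, $n\ge J$, is a random walk with centred steps of positive variance, so it obeys the arcsine law. The central limit theorem gives

$$\lim_{J\to\infty}\limsup_{n\to\infty}P\big(\Delta_n\text{ and }-\langle W_n,z_J\rangle\text{ differ in sign}\big)=0.$$

We conclude as before. This completes the proof.

**PROOF OF THEOREM 3.3.** Put $\rho=\Gamma'$, so that $dG=\rho(F)\,dF$. Superscripts indicate the underlying distribution. We have

$$b_j^G(x)=E_F\big[\rho(U_j)\{\mathbf 1(Y_j\le x)-\mathbf 1(X_j\le x)\}\big],$$

and $b_j^F$ is given by the same formula without $\rho(U_j)$. Since $\rho$ is increasing,

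$$b_j^G(x)-\rho(F(x))b_j^F(x)=E_F\big[|\rho(U_j)-\rho(F(x))|\,\mathbf 1(X_j\wedge Y_j\le x<X_j\vee Y_j)\big].\tag{4.5}$$

On $I_j$, the concave function $\varphi$ lies above the tent function with the same maximum point and value. Hence

$$\int_{I_j}|u-U_j|\varphi(u)\,du\ge\tfrac16|I_j|^2\max_{I_j}\varphi.$$

Multiply (4.5) by $w_j\varphi(F(x))$, integrate with respect to $F$, and sum over $j$. This gives

$$\int B_n^G\,(\varphi/\rho)(F)\,dG-\int B_n^F\,(\rho\varphi)(F)\,dF\ge\tfrac16(\min\rho')\,S_n^F.$$

Apply Lemma 4.1 (ii) under $G$ with $\chi=(\varphi/\rho)\circ\Gamma^{-1}$, and under $F$ with $\chi=\rho\varphi$. We obtain

$$S_n^F\le C(N_n^F+N_n^G).$$

Moreover $S_n^G\le CS_n^F$, because $\rho$ is bounded and $\varphi\circ\Gamma\le C\varphi$. For each $n$, therefore, (4.3) holds under whichever distribution has the larger $N_n$. This splits the integers into two sets, at least one of them infinite. Applying Proposition 4.1 to each infinite one completes the proof.

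**PROOF OF COROLLARY 3.1.** Put $\Gamma_t(u)=u+tu(1-u)$. For $t<t'$, the function $\Gamma_t\circ\Gamma_{t'}^{-1}$ has positive first and second derivatives on $[0,1]$. All members of the family have the same null sets, so Theorem 3.3 and its proof apply to any two of them. For one of the two, (4.3) holds infinitely often, and Proposition 4.1 gives both conclusions.

For Theorem 3.4 we need a finer expansion, valid for signed kernels. We keep the notation $\kappa=K-\mathbf 1_{[0,\infty)}$.

**LEMMA 4.3.** *Let $f'$ be bounded and $k\in\mathcal K_1$. Let $\psi_j=\lambda_j\kappa((\cdot-X_j)/h_j)$, where $0\le\lambda_j\le1$ and $0<h_j\le C$ may depend on $n$. Put $Z_n=\sum_{j\le n}\psi_j$, $B_n=EZ_n$ and $M_n=Z_n-B_n$. Then the right side of (4.1) equals*

$$g_n-2\langle W_n+M_n,B_n\rangle-\|B_n\|^2+R_n,\tag{4.6}$$

*where $g_n$ is nonrandom, $ER_n=0$, and for every $p\ge2$*

$$g_n=\int f^2\,\sum_j\lambda_jh_j\Big\{\int K(1-K)+(1-\lambda_j)\int\kappa^2\Big\}+O\Big(\sum_j\lambda_jh_j^2\Big),$$

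$$(E|R_n|^p)^{2/p}\le C_p\,n\Big(\sum_j\lambda_j^2h_j^3+\max_j\lambda_j^2h_j^2\Big).$$

PROOF. The function $\kappa$ is bounded, $\int(1+|t|)|\kappa(t)|dt<\infty$ and $\int\kappa=0$. So $\Lambda(s)=\int_s^\infty\kappa$ is bounded and integrable, and $-2\Lambda(0)-\int\kappa^2=\int K(1-K)$. Both $f$ and $fF$ are bounded and Lipschitz. Hence, uniformly,

$$\langle\eta(y),\psi_j\rangle=\lambda_jh_jf(X_j)\Lambda\Big(\frac{y-X_j}{h_j}\Big)+O(\lambda_jh_j^2),\tag{4.7}$$

$$\|\psi_j\|^2=\lambda_j^2h_jf(X_j)\int\kappa^2+O(\lambda_jh_j^2),\qquad\|b_j\|_\infty=O(\lambda_jh_j^2).$$

Write $2\langle W_n,M_n\rangle+\|M_n\|^2=\sum_jd_j+\sum_{i<j}u_{ij}$, where

$$d_j=2\langle\eta_j,\bar\psi_j\rangle+\|\bar\psi_j\|^2,\qquad u_{ij}=2\{\langle\eta_i,\bar\psi_j\rangle+\langle\eta_j,\bar\psi_i\rangle+\langle\bar\psi_i,\bar\psi_j\rangle\}.$$

Then (4.6) holds with

$$g_n=-\sum_jEd_j,\qquad R_n=-\sum_j\Big(d_j-Ed_j+\sum_{i<j}u_{ij}\Big),$$

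and the formula for $g_n$ follows from the expansions above.

We have $|d_j|\le C\lambda_jh_j$ and $|u_{ij}|\le C(\lambda_ih_i+\lambda_jh_j)$. Given either one of $X_i$ and $X_j$, the variable $u_{ij}$ has mean zero and variance at most $C(\lambda_i^2h_i^3+\lambda_j^2h_j^3)$. For its first two terms this follows from (4.7). For the third, $|\langle\psi_i,\psi_j\rangle|$ is at most $C\lambda_i\lambda_j\min(h_i,h_j)$ and has conditional mean at most $C\lambda_i\lambda_jh_ih_j$, while centring changes the inner product by $O(\lambda_i\lambda_jh_ih_j(h_i+h_j))$.

We use two inequalities from [4, Chapter 2]. For martingale differences $e_j$, Burkholder's inequality gives $(E|\sum e_j|^p)^{2/p}\le C_p\sum(E|e_j|^p)^{2/p}$. For independent centred terms bounded by $b$ with total variance $v$, Rosenthal's inequality bounds the same left side by $C_p(v+b^2)$. Apply the first to $R_n$, and the second to $\sum_{i<j}u_{ij}$ given $X_j$. This completes the proof.

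**PROOF OF THEOREM 3.4.** Lemma 4.3 applies to $F_n^{(1)}$ with $\lambda_j=1$ and all bandwidths equal to $h_n$, to $F_n^{(2)}$ with $\lambda_j=j/n$, and to $\hat F_n$ with $\lambda_j=1$. In the stated ranges of $\alpha$, $g_n$ is positive and of exact order $n^{1-\alpha}$. By Rosenthal's inequality, the $L^p$ norm of $\langle W_n+M_n,B_n\rangle$ is $O(\sqrt n\|B_n\|_\infty)$.

In (i),

$$\|B_n\|_\infty=O(n^{1-2\alpha}),\qquad\sum\lambda_j^2h_j^3=O(n^{1-3\alpha}),\qquad\max\lambda_jh_j=O(n^{-\alpha}).$$

In (ii), Taylor's formula gives $\|b_j\|_\infty\le Ch_j^{m+1}$, so

$$\|B_n\|_\infty=O\big((1+n^{1-(m+1)\alpha})\log n\big),\qquad\sum h_j^3=O\big((1+n^{1-3\alpha})\log n\big).$$

In both cases there is a $\delta>0$ such that, for every $p$, the $L^p$ norm of $\Delta_n-g_n$ is $O(n^{1-\alpha-\delta})$. Markov's inequality with $p>1/\delta$ and the Borel–Cantelli lemma give (3.2).

It remains to treat the other values of $\alpha$ in (ii). Let $\alpha\le1/(2m)$ and put $H_n=\sum_{j\le n}h_j^{m+1}$. Then $g_n=O(n^{1-\alpha})=O(\sqrt nH_n)$. As in the proof of Lemma 3.1 of [5], Taylor's formula, Toeplitz's lemma and dominated convergence give

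$$B_n/H_n\to(-1)^{m+1}\mu_{m+1}f^{(m)}\ne0\quad\text{in }\mathcal H.$$

Hence $\langle W_n,B_n\rangle/(\sqrt nH_n)$ has a nondegenerate normal limit. Both $R_n$ and $\langle M_n,B_n\rangle$ are $o_P(\sqrt nH_n)$, the latter because $E\|M_n\|^2\le C\sum h_j=o(n)$. Thus (4.6) gives $\liminf P(\Delta_n<0)>0$.

Let $\alpha\ge1/2$. Fix $J$, put $z_J=\sum_{j\le J}\psi_j$, and let $\Delta_n'$ be the expression (4.6) for $\lambda_j=\mathbf 1(j>J)$. Since $E\|Z_n-z_J\|^2=O(\sqrt n)$,

$$\Delta_n=\Delta_n'-2\langle W_n,z_J\rangle+o_P(\sqrt n).$$

Now $\sum h_j^3<\infty$ and $\sum_{j\le n}h_j=O(\sqrt n)$. So Lemma 4.3 and Markov's inequality give

$$P(\Delta_n'>C_0\sqrt n)\le\varepsilon_J,$$

where $C_0$ does not depend on $J$ and $\varepsilon_J\to0$. By Lemma 4.1 (iii), there is a $\delta>0$ with $P(\|z_J\|_*>\delta)\ge1/2$ for all $J$. With $\Phi$ the standard normal c.d.f., the central limit theorem given $X_1,\ldots,X_J$ yields

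$$\liminf_nP(\Delta_n<0)\ge\tfrac12\Phi\big(-(C_0+1)/(2\delta)\big)-\varepsilon_J.$$

This is positive for large $J$. This completes the proof.

**PROOF OF EXAMPLE 3.1.** We use the decomposition (4.6), with constants independent of $c\le1/4$. The expansions of $\langle\eta(y),\psi_j\rangle$ and $\|\psi_j\|^2$ remain valid when $h_j\le X_j\le1-h_j$. On the complementary event, of probability $2h_j$, both quantities are $O(h_j)$.

The function $b_j$ is $O(h_j)$ and vanishes on $[h_j,1-h_j]$, so $\|b_j\|=O(h_j^{3/2})$. The function $q_j$ is $O(h_j^2)$ and constant on that interval, so $\|b_j\|_*=O(h_j^{5/2})$ by (4.4). It follows that

$$g_n\sim2c\sqrt n\int K(1-K),\qquad\|B_n\|^2=O(c^3\sqrt n),\qquad\|B_n\|_*=O(c^{5/2}).$$

Centring does not increase second moments, so $Eu_{ij}^2=O(h_i^3+h_j^3)$. Also $Ed_j^2=O(h_j^2)$ and $E\|M_n\|^2=O(c\sqrt n)$. Hence

$$\limsup_n n^{-1}E(\Delta_n-g_n)^2\le Cc^3.$$

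Chebyshev's inequality gives $\limsup_nP(\Delta_n\le0)\le Cc$. This completes the proof.
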